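# A sharp bound on the number of equalities in completely positive relaxations that are exact for most objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arima, Kim and Kojima reformulated a class of quadratic optimization problems as completely positive programs in which all constraints but one inhomogeneous equality form a hierarchy of copositivity. They left open how to go beyond one such equality, already for a sphere intersected with a polyhedron. We determine how many equalities are needed in the worst case when exactness is required for most objectives. Let a compact feasible region be given by linear, binary and quadratic constraints. Assume that at each point at most $p$ quadratic constraints are active and that they satisfy a linear independence condition. For every $\varepsilon>0$ we construct a relaxation over the standard completely positive cone, with $2p+2$ equalities, that is exact for all quadratic objectives outside a set of Gaussian measure $\varepsilon$. We give no bound on its matrix order. For every $p\ge1$, the number $2p+2$ is best possible among formulations with a fixed feasible region and a linearly lifted objective, whatever their order and however many hierarchical constraints they use. For a sphere in $\mathbb R^m$, $m\ge18$, cut properly and transversally by a full-dimensional polyhedron, the number is exactly four.

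**Key words.** Completely positive programming, quadratic constraints, hierarchy of copositivity, number of equality constraints.

**AMS subject classifications.** 90C20, 90C25, 90C26, 14P10

## 1. Introduction.

Quadratic optimization problems (QOPs) are NP-hard, but many of them can be written as linear optimization problems over the completely positive cone (CPPs). Burer [5] proved this for linear constraints and binary variables. Arima, Kim and Kojima [1] extended his result to constraints that form a *hierarchy of copositivity*, in which each constraint function is nonnegative where the preceding ones vanish. Such constraints select a face of the cone [10]. Apart from them, the model of [1] has one inhomogeneous equality, and it turns Burer's problems into CPPs with only two or three equalities in total.

The authors of [1] could not fit a sphere with inhomogeneous linear inequalities into their model over the nonnegative orthant. They attributed this to the restriction to one inhomogeneous equality, and proposed its removal for further study.

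Subsequent work handles quadratic constraints by changing the cone. The orthant is replaced by nonpolyhedral cones in [2, 6], and matrices are replaced by tensors in [16]. With the semidefinite cone, exactness for all objectives is impossible in general [18], which makes the size of the set of exact objectives a natural criterion; see [7]. Lasserre's hierarchy converges finitely for generic data [15], but the number of equalities imposed on its matrices grows with the level. The spectral hierarchies of [11, 13] keep a single equality, but finite convergence of the first is not generic [3].

The purpose of this paper is to find how many equalities must be added to a hierarchy of copositivity in order to treat most objectives exactly. With at most $p$ simultaneously active quadratic constraints, and under compactness and linear independence conditions, the worst-case answer is $2p+2$ equalities in all. It does not depend on the number of variables, linear constraints or binary constraints. For the sphere problem in high dimension, neither a second nor a third inhomogeneous equality is enough, and a fourth is.

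The lower bounds begin with the factorization viewpoint of [9] and the generic smoothness of semialgebraic lifts, used for the semidefinite cone in [8, 18]. The new step shows that any formulation with few equalities locally consists of the Shor relaxation multiplied by a scalar kernel, plus a remainder of bounded dimension. We then continue this identity to complex points.

Section 2 defines the formulations that we count. Section 3 states the results. Section 4 proves the upper bound and the structural lemma. Section 5 derives the sharp lower bounds from two examples, and Section 6 concludes.

## 2. Preliminaries.

### 2.1. Notation and symbols.

Let $\mathbb S^n$ be the space of real symmetric matrices, with $A\bullet B=\operatorname{trace}AB$. For a cone $\mathbb K\subset\mathbb R^N$, let $\mathrm{CP}(\mathbb K)$ be the set of finite sums of matrices $yy^T$ with $y\in\mathbb K$. Thus $\mathrm{CP}(\mathbb R^N_+)$ is the completely positive cone and $\mathrm{CP}(\mathbb R^N)$ is the positive semidefinite cone.

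We write $x(u)=(1,u)$ and $x\odot x'=(xx'^T+x'x^T)/2$. We identify $\mathbb S^n$ with $\operatorname{Sym}^2\mathbb R^n$. Reduction *modulo a subspace* $W$ means the natural map to $\operatorname{Sym}^2(\mathbb R^n/W)$.

We use semialgebraic choice, dimension theory, and the analyticity of semialgebraic maps on a dense open set [4]. *Generic* means outside a semialgebraic set of smaller dimension. Basic facts on complex varieties can be found in [14]. A variety or a regular map is *real* if it is defined over $\mathbb R$.

### 2.2. A QOP and its CPP formulations.

Let $P\subset\mathbb R^m$ be a union of finitely many pairwise disjoint polyhedra. This includes every set defined by linear constraints and binary variables. Let $g_j(u)=x(u)^TH_jx(u)$, $j\ge1$, be finitely many quadratic functions, and let $H_0$ represent the constant function $1$. Let $F$ be the set of $u\in P$ that satisfy, for each $j$, a prescribed constraint $g_j(u)=0$ or $g_j(u)\ge0$. For an *objective* $Q\in\mathbb S^{1+m}$, put
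$$q(u)=x(u)^TQx(u),\qquad \zeta(Q)=\min\{q(u):u\in F\}.$$

A *formulation with $r$ equalities* is a family of problems
$$\text{minimize }\ \mathcal A(Q)\bullet Y\quad\text{subject to }\ Y\in\mathbb J,\quad B_i\bullet Y=\beta_i\ \ (i=0,\dots,r-1).\tag{2.1}$$
Here $\mathbb J$ is a face of $\mathrm{CP}(\mathbb K)$ for a polyhedral cone $\mathbb K\subset\mathbb R^N$, and $\mathcal A:\mathbb S^{1+m}\to\mathbb S^N$ is linear. The order $N$ and the real data are arbitrary, but they do not depend on $Q$. The formulation is *exact at $Q$* if its minimum is attained and equals $\zeta(Q)$.

**Remark 2.1.** Hierarchical constraints are not counted, since they are absorbed in $\mathbb J$. The CPP model of [1], with polyhedral $\mathbb K$ and any auxiliary variables, therefore has $r=1$. Given $B_0\bullet Y=1$, the equality $B\bullet Y=0$ is equivalent to $(B+B_0)\bullet Y=1$. Hence $r$ can be read as the number of inhomogeneous equalities.

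**Lemma 2.2.** *Every such face $\mathbb J$ equals $\mathrm{CP}(\mathbb K')$ for a finite union $\mathbb K'$ of polyhedral cones.*

*Proof.* Every face is reached by a finite chain of exposed faces. It therefore suffices to show that the zeros of a quadratic form that is nonnegative on a polyhedral cone form a finite union of polyhedral cones. Passing to generators, we may take the cone to be an orthant. The zero set of a copositive matrix $M$ is the union, over index sets $I$, of the cones
$$\{w\ge0:\ w_i=0\ (i\notin I),\ (Mw)_i=0\ (i\in I)\}.\qquad∎$$

In particular, the set of objectives at which a formulation is exact is semialgebraic. If it meets an open set in positive measure, it contains a nonempty open subset of that set.

## 3. Main results.

### 3.1. An upper bound.

For $u\in F$, let $E(u)$ be the face, of the polyhedron containing $u$, that has $u$ in its relative interior. Let $\operatorname{lin}E(u)$ be its space of directions, and let $I(u)=\{j:g_j(u)=0\}$. We impose two conditions.

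**(A)** $F$ is nonempty and bounded.

**(B)** For every $u\in F$, we have $|I(u)|\le p$, and the gradients $\nabla g_j(u)$, $j\in I(u)$, are linearly independent as functionals on $\operatorname{lin}E(u)$.

By Sard's theorem, the independence in (B) holds for almost all constant terms of the $g_j$.

**Theorem 3.1.** *Assume (A) and (B), and let $\varepsilon>0$. There is a formulation with $\mathbb J=\mathrm{CP}(\mathbb R^N_+)$ and $2p+2$ equalities that has the following properties.*

1. *For each $u\in F$, some feasible $Y$ of rank one satisfies $\mathcal A(Q)\bullet Y=q(u)$ for all $Q$.*
2. *For every $Q$, the minimum is attained and lies in $[\zeta(Q)-\varepsilon\|Q\|,\ \zeta(Q)]$.*
3. *The formulation is exact on a set of objectives of standard Gaussian measure at least $1-\varepsilon$.*

*Proof.* See Section 4.1.

### 3.2. Lower bounds.

**Theorem 3.2.** *For every $p\ge1$ there are a set $F$, defined by bounds on variables and $p$ quadratic equalities and satisfying (A) and (B), and a nonempty open set $\mathcal O$ of objectives, such that every formulation with at most $2p+1$ equalities is exact only on a null subset of $\mathcal O$.*

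*Proof.* See Section 5.1.

Since $\mathcal O$ does not depend on the formulation, $2p+2$ cannot be lowered in Theorem 3.1. For $p=1$, the sphere problem of [1] is itself a worst case.

**Theorem 3.3.** *Let $m\ge18$, $\rho>0$ and $V=\{u\in\mathbb R^m:\|u\|^2=\rho\}$. Let $P$ be a polyhedron whose interior meets $V$ and which does not contain $V$. Put $F=P\cap V$. There is a nonempty open set $\mathcal O$ of objectives such that every formulation with at most three equalities is exact only on a null subset of $\mathcal O$.*

*Proof.* See Section 5.2.

For a fixed polyhedron $P$, Condition (B) holds with $p=1$ for all but finitely many $\rho$. Theorem 3.1 then applies with four equalities.

Both lower bounds rest on one lemma. For compact $F$, consider the following condition on an objective $Q_0$.

**(C)** $Q_0$ has a unique minimizer $\xi_0$ on $F$. Near $\xi_0$, the set $F$ coincides with $V=\{g_1=\dots=g_p=0\}$, and these $p$ constraints have independent gradients. The Hessian of the objective on $V$ at $\xi_0$ is positive definite. No neighborhood of $\xi_0$ in $V$ lies in a hyperplane.

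Under (C), let $d=m-p$, and let $V_{\mathbb C}$ be the complex zero set of $g_1,\dots,g_p$. With the Lagrange multipliers $\mu_j$, put
$$L_0=Q_0-\zeta(Q_0)H_0-\sum_{j=1}^p\mu_jH_j,\qquad\text{so that}\qquad L_0x(\xi_0)=0 .$$

**Lemma 3.4.** *Assume (C). Suppose that a formulation with $k+1$ equalities is exact near $Q_0$, and that $d\ge3k^2+2k+1$. Then $k\ge p$.*

*Moreover, let $\mathcal N$ be a sufficiently small open neighborhood of $L_0$. There are a smooth irreducible complex variety $\mathcal X$ of dimension $d$, defined over $\mathbb R$, a real regular immersion $u:\mathcal X\to V_{\mathbb C}$, and a nonempty open set $U$ of real points of $\mathcal X$, with the following properties.*

*Write $x=(1,u(y))$ and $x'=(1,u(y'))$. Call $(y_0,L)\in U\times\mathcal N$ admissible if $Lx(u(y_0))=0$. For every admissible pair there are real regular functions $c_1,\dots,c_p,\gamma_1,\dots,\gamma_{k-p}$ on $\mathcal X$, and symmetric regular functions $\Omega,K,\omega_1,\dots,\omega_{k-p}$ on $\mathcal X\times\mathcal X$, such that:*

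*(i) All $\gamma_i$ vanish at $y_0$, and*
$$\Omega(y,y')=K(y,y')\sum_{j=1}^pc_j(y)\,x^TH_jx'+\sum_{i=1}^{k-p}\gamma_i(y)\,\omega_i(y,y').$$

*(ii) If $x^TL\bar x=0$ and $\Omega(y,\bar y)=0$, then the function $f=x^TLx$ and its differential vanish at $y$.*

*(iii) For at least one admissible pair, all $\gamma_i$ vanish at a point $y_1\in U$ with $f(y_1)>0$.*

*Proof.* See Section 4.2.

Suppose that $k>p$ and that $\gamma_2,\dots,\gamma_{k-p}$ vanish at both $y$ and $y'$. Applying (i) in both orders and eliminating $\omega_1$ gives
$$\big(\gamma_1(y')-\gamma_1(y)\big)\Omega(y,y')=K(y,y')\sum_{j=1}^p\big(\gamma_1(y')c_j(y)-\gamma_1(y)c_j(y')\big)\,x^TH_jx'.\tag{3.1}$$

Trivial equalities can always be added to a formulation. Taking $k=p-1$ in the lemma therefore gives a bound for general constraints.

**Corollary 3.5.** *Assume (C) with $p\ge1$ and $m-p\ge3p^2-4p+2$. Every formulation that is exact near $Q_0$ has at least $p+1$ equalities.*

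The Shor relaxation of $g_1=\dots=g_p=0$ attains this bound when the Hessian of the Lagrangian is positive definite on $\mathbb R^m$.

## 4. Proofs.

### 4.1. Proof of Theorem 3.1.

We may assume that $\varepsilon<1$ and that $F$ has at least two points. Put
$$M(E,I)=\{u\in\operatorname{aff}E:\ g_j(u)=0\ (j\in I)\}.$$

**Step 1: regular objectives.** Let $\xi$ minimize $q$ on $F$, and let $E=E(\xi)$, $I=I(\xi)$ and $\zeta=\zeta(Q)$. By (B) there are unique Karush–Kuhn–Tucker multipliers $\mu_j$, $j\in I$. The matrix $L=Q-\zeta H_0-\sum_{j\in I}\mu_jH_j$ satisfies
$$x(u)^TLx(u)=\nu^T(u-\xi)+(u-\xi)^TS(u-\xi),$$
where $\nu\perp\operatorname{lin}E$ and $\nu^T(u-\xi)\ge0$ on the polyhedron containing $\xi$. Call $Q$ *regular* if:

- the minimizer $\xi$ is unique;
- $\nu^T(u-\xi)>0$ on that polyhedron outside $E$, and $\mu_j>0$ for the inequalities in $I$;
- $S$ is positive definite on the tangent space of $M(E,I)$ at $\xi$.

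Almost every $Q$ is regular, by a standard argument (cf. [19]). Fix the quadratic part of $q$ and vary its linear part. Uniqueness holds wherever the concave optimal value is differentiable. By Sard's theorem, $q$ is almost always a Morse function on the regular part of each $M(E,I)$, which gives the third property. If the second property fails, a point of $M=M(E,I)$ is critical for $q$ on a larger manifold $M'$ of the same form. The linear parts for which this occurs form a set of dimension at most $\dim M+m-\dim M'<m$.

By Lusin's theorem, there is a compact set $\mathcal Q_0$ of regular objectives, of measure at least $1-\varepsilon/2$, on which $\xi$ and $\mu$ are continuous and $(E,I)$ is locally constant.

**Step 2: uniform estimates.** For $c\in F$, let $A_c$ be the $p\times m$ matrix with rows $\nabla g_j(c)^T$, $j\in I(c)$, in increasing order of $j$ and padded with zero rows. There are $a_0,\kappa>0$ such that the following hold for every sufficiently small $h_0>0$ and every $Q\in\mathcal Q_0$.

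First, if $c\in\xi(\mathcal Q_0)$ and $\|c-\xi\|\le h_0$, then $E(c)=E$, $I(c)=I$, and
$$\delta^TS\delta\ge a_0\|\delta\|^2-\kappa\|A_c\delta\|^2\qquad(\delta\in\operatorname{lin}E).\tag{4.1}$$
This follows from Finsler's lemma and compactness.

Second, if $u\in F$, $\|u-\xi\|\le2h_0$, and $\pi$ is a point of $M(E,I)$ nearest to $u$, then
$$q(u)-q(\pi)\ge a_0\|u-\pi\|.\tag{4.2}$$
Indeed,
$$q(u)-q(\pi)=\nu^T(u-\xi)+\sum_{j\in I}\mu_jg_j(u)+(u-\pi)^TS(u+\pi-2\xi).$$
By regularity, the first two terms are together at least a positive multiple of $\operatorname{dist}(u,\operatorname{aff}E)+\sum_{j\in I}|g_j(u)|$. By (B), this is at least a positive multiple of $\|u-\pi\|$. The last term is $O(h_0)\|u-\pi\|$.

Put $G_j=\frac12\nabla^2g_j$ and $a_1=1+2\sum_j\|G_j\|_F^2$. Fix $h_0$ so small that also
$$(\kappa+1)a_1h_0^2\le a_0/2,\qquad\text{and put}\qquad\theta=(\kappa+1)a_1/a_0 .$$
By compactness, there is $a_2>0$ with
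$$q(c)-\zeta\ge a_2\qquad(Q\in\mathcal Q_0,\ c\in F,\ \|c-\xi\|\ge h_0).\tag{4.3}$$
Let $\bar X$ be the average of $x(u)x(u)^T$ over two distinct points of $F$. Then $Q\bullet\bar X>\zeta(Q)$ on $\mathcal Q_0$. Choose $\theta'$ so that
$$\Lambda(Q):=\theta'\big(Q\bullet\bar X-\zeta(Q)\big)\ge\theta\kappa\qquad(Q\in\mathcal Q_0).$$

**Step 3: a grid.** Let $\tau=\varepsilon/(4m)$, and take a cubic grid of small mesh $h$. Constants in $O(\cdot)$ below do not depend on $h$. Under a random shift of the grid, a given point lies within $\tau h$ of a grid hyperplane with probability at most $2m\tau$. Hence, for some shift, the compact set
$$\mathcal Q=\{Q\in\mathcal Q_0:\ \xi(Q)\text{ has distance at least }\tau h\text{ from all grid hyperplanes}\}$$
has measure at least $1-\varepsilon$. Put $\Xi=\xi(\mathcal Q)$.

For each closed cube $C$ of the grid that meets $\Xi$, fix a base point $c\in\Xi\cap C$. Let $O_C$ be the open $\tau h/2$-neighborhood of $\Xi\cap C$. For $u\in F\cap O_C$, choose a nearest point $\pi(u)$ in $M(E(c),I(c))$. Then $\|u-\pi(u)\|<\tau h/2$ and $\pi(u)\in C$. Put
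$$D(u)=x(u)x(u)^T-x(\pi(u))x(\pi(u))^T .$$

For $u\ne\pi(u)$, the matrices $D(u)/\|u-\pi(u)\|$ are uniformly bounded. By (4.2), their inner product with $Q-\zeta H_0$ is at least $a_0$ whenever $Q\in\mathcal Q$ and $\|\xi(Q)-c\|\le h_0$. Enclose them in a polytope close to their convex hull, multiply it by $h$, and take the convex hull with $0$. We obtain a polytope $\mathcal D_C$ of matrices of norm $O(h)$. It contains $\lambda D(u)$ for $0\le\lambda\le2$, and
$$(Q-\zeta H_0)\bullet D\ge0\qquad(D\in\mathcal D_C,\ Q\in\mathcal Q,\ \|\xi(Q)-c\|\le h_0).\tag{4.4}$$

**Step 4: the formulation.** Let $\sigma=\sqrt m\,h$. To each cube $C$ as above we attach a polytope, which we call its *block*. Its points are $y=(z,w_0,\dots,w_{m+1},D)$, with $z=(z_0,\dots,z_{m+1})$, $w_i\in\operatorname{lin}E(c)$ and $D\in\mathcal D_C$, subject to
$$z_0=1,\quad w_0=(z_1,\dots,z_m),\quad c+w_0\in C,\quad 0\le z_{m+1}\le\sigma,\quad \|w_i\|_\infty\le\sigma^2\ \ (i\ge1),$$
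$$\nabla g_j(c)^Tw_0+\sum_{i=1}^m(G_jw_i)_i=0\qquad(j\in I(c)).\tag{4.5}$$
Put $x_i=(z_i,\ z_ic+w_i)$. For $Q\in\mathbb S^{1+m}$ and $t\in\mathbb R^p$, define quadratic forms in $y$ by
$$T_Q=x_0^TQx_0+\theta\sum_{i=1}^mx_i^TQx_i,$$
$$R_t=\sum_{i=1}^{m+1}\|A_cw_i-z_it\|^2-\sigma^2\|A_cw_0-z_0t\|^2=R^0+\sum_{j=1}^pt_jR^j+\|t\|^2R^{p+1}.$$
The form $T_Q$ lifts the product of $q$ and $1+\theta\|u-c\|^2$, a device in the spirit of Quillen [17]. On this block the objective is
$$\mathcal A(Q)=T_Q+z_0\,Q\bullet D+\theta'(Q\bullet\bar X)R^0 .$$
The $2p+2$ equalities prescribe:

- the value $1$ for $\mathcal A(H_0)$;
- the value $0$ for the $p$ forms $T_{H_j}$, $j\in I(c)$, listed in increasing order and padded with zero forms;
- the value $0$ for $R^1,\dots,R^{p+1}$.

The compact set $F\setminus\bigcup_CO_C$ misses $\Xi$. Cover it by finitely many cubes centered in it, of diameter at most $h$, on which $q\ge\zeta(Q)$ for all $Q\in\mathcal Q$. Each gives a *plain block* of points $y=(1,u)$. On a plain block, $\mathcal A(Q)$ is $y^TQy$ and the $2p+1$ homogeneous constraint forms are zero.

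In each block, substitute for $y$ a nonnegative combination of the vertices, and take the direct sum of the resulting forms over all blocks. This defines a problem (2.1) over $\mathrm{CP}(\mathbb R^N_+)$, where $N$ is the total number of vertices. Such a direct sum is copositive exactly when each form is nonnegative on its block.

We verify assertion 1. For points in a plain block it is immediate. For $u\in F\cap O_C$, put $\delta=\pi(u)-c$ and $\lambda=1+\theta\|\delta\|^2\le2$, and take
$$z=\big(1,\delta,\sqrt{\sigma^2-\|\delta\|^2}\big),\qquad w_i=z_i\delta,\qquad D=\lambda D(u).$$
This point lies in the block. At this point $T_Q=\lambda q(\pi(u))$, $R_t=0$ for all $t$, and $\mathcal A(Q)$ has the value $\lambda q(u)$. Scaling by $\lambda^{-1/2}$ gives the required matrix $Y$.

On every block, $\mathcal A(Q)$ has the value $q(c)+O(h)\|Q\|$ for some $c\in F$. Thus $\mathcal A(H_0)\ge1/2$ and $\mathcal A(Q-\zeta H_0)\ge-O(h)\|Q\|$ on all blocks. The feasible region is therefore compact, and assertion 2 holds for small $h$.

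**Step 5: exactness.** Fix $Q\in\mathcal Q$. Let $c^*$ be the base point of the cube containing $\xi$, and put $t=A_{c^*}(\xi-c^*)$. The active constraints vanish at both $c^*$ and $\xi$, so $t=O(h^2)$.

Add the constraint forms to $\mathcal A(Q)$ with coefficients $-\zeta$, $-\mu_j$ (padded with zeros), $\Lambda t_j$ and $\Lambda\|t\|^2$, respectively. It suffices to show that the resulting form $Z$ is nonnegative on every block. On a plain block, $Z=q-\zeta\ge0$. On the block with base point $c$,
$$Z=T_{L'}+(Q-\zeta H_0)\bullet D+\Lambda R_t ,$$
where $L'$ differs from $Q-\zeta H_0$ by a bounded combination of the $H_j$, $j\in I(c)$. Also $R_t=O(h^4)$ on the block.

If $\|c-\xi\|>h_0$, then $Z=q(c)-\zeta+O(h)>0$ by (4.3).

Now let $\|c-\xi\|\le h_0$. Then $L'=L$, and the term in $D$ is nonnegative by (4.4). Put $e=\xi-c$ and $d_i=w_i-z_ie\in\operatorname{lin}E$. Then
$$T_L=d_0^TSd_0+\theta\sum_{i=1}^md_i^TSd_i .$$
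For $j\in I$, subtracting $\nabla g_j(c)^Te+e^TG_je=0$ from (4.5) gives
$$\nabla g_j(c)^Td_0=-\sum_{i=1}^m(G_jd_i)_i-e^TG_jd_0 .$$
Hence $\|A_cd_0\|^2\le a_1\big(\sum_{i=1}^m\|d_i\|^2+h_0^2\|d_0\|^2\big)$. By (4.1) and the choice of $h_0$ and $\theta$,
$$T_L\ge\frac{a_0}2\|d_0\|^2+\|A_cd_0\|^2-\theta\kappa\sum_{i=1}^m\|A_cd_i\|^2.\tag{4.6}$$

If $c=c^*$, then $R_t=\sum_{i=1}^{m+1}\|A_cd_i\|^2-\sigma^2\|A_cd_0\|^2$. Since $\Lambda\ge\theta\kappa$, and $\Lambda\sigma^2\le1$ for small $h$, (4.6) gives $Z\ge0$.

If $c\ne c^*$, then $\|d_0\|=\|c+w_0-\xi\|\ge\tau h$. It follows that $\|e\|=O(\|d_0\|)$, that $\|d_i\|=O(h\|d_0\|)$ for $i\ge1$, and that $R_t=O(h^2\|d_0\|^2)$. Now (4.6) gives $Z\ge(a_0/2-O(h^2))\|d_0\|^2\ge0$.

All estimates are uniform in $Q$ and in the block, so one small $h$ serves for all of them. ∎

### 4.2. Proof of Lemma 3.4.

Put $n=1+m$.

**Step 1: normalization.** Not all $\beta_i$ vanish, since otherwise $\zeta$ would vanish on an open set. We may thus assume that $\beta_0=1$ and $\beta_1=\dots=\beta_k=0$. Replace $\mathbb J$ by its smallest face containing the feasible region, and write it as $\mathrm{CP}(\mathbb K')$ by Lemma 2.2. The feasible region meets the relative interior of this face. Hence strong duality holds, with dual attainment, whenever the optimal value is finite.

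By (C), compactness and the implicit function theorem, every $Q$ near $Q_0$ has a unique minimizer. It is the only critical point of $q$ in a fixed neighborhood of $\xi_0$ in $V$.

Choose a complement of $\operatorname{span}(H_0,\dots,H_p)$ that contains $Q_0$. Keep $\mathcal A$ on this complement, and redefine
$$\mathcal A(H_0)=B_0,\qquad\mathcal A(H_j)=0\quad(j=1,\dots,p).$$
Exactness near $Q_0$ is preserved, because the minimizers lie in $V$.

Let $s\in V$ be near $\xi_0$, and let $L\in\mathcal N$ satisfy $Lx(s)=0$. The objective $L+Q_0-L_0$ is critical at $s$. So $s$ is its unique minimizer, and its optimal value is $\zeta(Q_0)$. By duality there is $t\in\mathbb R^k$ such that
$$Z=\mathcal A(L)+\sum_{i=1}^kt_iB_i\quad\text{is a nonnegative form on }\mathbb K'.\tag{4.7}$$
One such matrix is $L(s)=\Pi_sL_0\Pi_s$, where $\Pi_s$ is the orthogonal projector onto $x(s)^\perp$. For it, choose semialgebraically a multiplier $t(s)$ and an optimal solution
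$$Y(s)=\sum_lv_l(s)v_l(s)^T,\qquad v_l(s)\in\mathbb K'.$$
The number of terms is bounded by Carathéodory's theorem. The linear function $Q\mapsto\mathcal A(Q)\bullet Y(s)$ majorizes $\zeta$ near $L(s)+Q_0-L_0$ and touches it there. At that objective, $\zeta$ is differentiable with gradient $x(s)x(s)^T$. Therefore
$$\mathcal A(Q)\bullet Y(s)=x(s)^TQx(s)\qquad\text{for all }Q.\tag{4.8}$$

Restrict $s$ to a connected open semialgebraic set $U\subset V$ on which these maps are analytic and each $v_l(s)$ stays in the relative interior of a fixed polyhedral cone $\mathbb K_l\subset\mathbb K'$. For a matrix $B$, write
$$B(s,s')=\sum_lv_l(s)^TBv_l(s').$$
Any $Z$ as in (4.7) has $Z\bullet Y(s)=0$, so its form vanishes at each $v_l(s)$. A quadratic form that is nonnegative on a cone and vanishes at a relative interior point is positive semidefinite on the span of the cone. Thus
$$Z\text{ is positive semidefinite on each }\operatorname{span}\mathbb K_l,\qquad Z(s,\cdot)=0.\tag{4.9}$$

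Write $x=x(s)$ and $x'=x(s')$. Define $\Gamma(s,s')\in\mathbb S^n$ and $b(s,s')\in\mathbb R^k$ by
$$Q\bullet\Gamma(s,s')=\mathcal A(Q)(s,s'),\qquad b_i(s,s')=B_i(s,s').$$
Both are symmetric in $s$ and $s'$. We have $\Gamma(s,s)=xx^T$, $b(s,s)=0$, and $H_j\bullet\Gamma=0$ for $1\le j\le p$.

By (4.9), $L\bullet\Gamma(s,\cdot)$ is a linear combination of the $b_i(s,\cdot)$ for every $L$ in an open subset of $\{L:Lx=0\}$. The orthogonal complement of this space is $x\odot\mathbb R^n$. Consequently,
$$\sum_l\lambda_l\,b(s,s_l)=0\quad\Longrightarrow\quad\sum_l\lambda_l\,\Gamma(s,s_l)\in x\odot\mathbb R^n.\tag{4.10}$$

**Step 2: the form of $\Gamma$.** We show that there is a fixed subspace $\Phi\subset\mathbb S^n$, with $\dim\Phi\le3k^2$, such that
$$\Gamma(s,s')\in\mathbb R\,(x\odot x')+\Phi\qquad\text{for generic }(s,s').\tag{4.11}$$

We need a dimension count. Let $W\subset\mathbb R^n$ and $\Phi'\subset\operatorname{Sym}^2(\mathbb R^n/W)$ be subspaces. A nonzero quadratic has at most two linear factors up to scale. So the vectors that, modulo $W$, vanish or divide a nonzero element of $\Phi'$ form a cone of dimension at most $\dim W+\dim\Phi'$. The cone over $U$ has dimension $d+1$. If $\dim W+\dim\Phi'\le d$, a generic $x$ is therefore not such a vector.

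Apply this first to $W$ and then to $W+\mathbb Rx$. If $\dim W+\dim\Phi'<d$, then generic $x,x'$ are independent modulo $W$, and
$$\Phi'\cap(x\odot\mathbb R^n+x'\odot\mathbb R^n)=0\qquad\text{modulo }W.\tag{4.12}$$

Fix generic points $s_1,\dots,s_k\in U$, and let $W_1=\operatorname{span}\{x(s_i)\}$. By analyticity, for generic $s$ the vectors $b(s,s_i)$ span the same space as all the vectors $b(s,s')$. By (4.10),
$$\Gamma(s,s')\in\operatorname{span}\{\Gamma(s_i,s):i\le k\}+x\odot\mathbb R^n .$$
Again by (4.10), the values of each $\Gamma(s_i,\cdot)$ span at most $k$ dimensions modulo $W_1$. Hence, modulo $W_1$, we have $\Gamma(s,s')\in\Phi_1+x\odot\mathbb R^n$ for a fixed space $\Phi_1$ of dimension at most $k^2$. By symmetry, the same holds with $x'$ in place of $x$. It follows from (4.12) that, for some scalar $K_1=K_1(s,s')$,
$$\Gamma(s,s')-K_1\,x\odot x'\in\Phi_1\qquad\text{modulo }W_1 .$$

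Repeat this with two more generic $k$-tuples, obtaining $W_\alpha,\Phi_\alpha,K_\alpha$ for $\alpha=1,2,3$. The sum $W_1+W_2+W_3$ is direct, because $U$ lies in no hyperplane and $3k\le n$. Modulo $W_\alpha+W_\beta$, we have $(K_\alpha-K_\beta)\,x\odot x'\in\Phi_\alpha+\Phi_\beta$. Since $2k+2k^2<d$, (4.12) gives $K_\alpha=K_\beta$.

Let $\Phi$ consist of the matrices whose reduction modulo $W_\alpha$ lies in $\Phi_\alpha$ for all three $\alpha$. A matrix whose three reductions vanish is zero, since a monomial of degree two cannot have a factor in each of three independent spaces. Thus $\dim\Phi\le3k^2$, and (4.11) holds.

Shrink $U$ so that $\Phi\cap(x\odot\mathbb R^n)=0$ for all $s\in U$. By continuity, on all of $U\times U$ there is a unique decomposition
$$\Gamma=K\,x\odot x'+\Psi,\qquad\Psi\in\Phi.\tag{4.13}$$
The functions $K$ and $\Psi$ are symmetric and analytic, and $K(s,s)=1$.

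**Step 3: the remainder.** Put $\Theta=(\Psi,b)$, with values in $\Phi\times\mathbb R^k$, and let
$$\Delta_s=\operatorname{span}\{\Theta(s,s'):s'\in U\}.$$
By (4.10) and $\Phi\cap(x\odot\mathbb R^n)=0$, the projection $\Delta_s\to\mathbb R^k$ is injective. Hence $\dim\Delta_s\le k$.

Define functionals $\eta_j(\Psi,b)=-H_j\bullet\Psi$. Since $H_j\bullet\Gamma=0$,
$$\eta_j(\Theta(s,s'))=K(s,s')\,x^TH_jx'.\tag{4.14}$$
Suppose that $\sum_j\lambda_j\eta_j$ vanishes on $\Delta_s$. Then $\sum_j\lambda_jH_jx$ is orthogonal to $x'$ for all $s'$ near $s$, so it is zero. The independence of the gradients gives $\lambda=0$. Thus $\eta_1,\dots,\eta_p$ are independent on $\Delta_s$, and $k\ge p$.

Given $s_0\in U$ and $(L,t)$ as in (4.7) for $s_0$, put $\ell(\Psi,b)=L\bullet\Psi+t^Tb$. Then
$$Z(s,s')=K(s,s')\,x^TLx'+\ell(\Theta(s,s')),\qquad Z(s,s)=x^TLx.\tag{4.15}$$
By (4.9) and $Lx(s_0)=0$, the functional $\ell$ vanishes on $\Delta_{s_0}$.

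**Step 4: continuation to complex points.** The graph of $s\mapsto(v_l(s))_l$ over $U$ is a connected analytic semialgebraic manifold. Its complex Zariski closure is therefore irreducible, real and of dimension $d$. We take for $\mathcal X$ a nonempty Zariski open subset of this closure, invariant under conjugation. We let $u$ be the projection to the coordinate $s$, and identify $U$ with the part of the graph that remains.

Choose $\mathcal X$ to be smooth, with $u$ an immersion and with $\Phi_{\mathbb C}\cap(x\odot\mathbb C^n)=0$ at every point. The functions $\Gamma$, $b$ and $Z$ are polynomials in the coordinates, and $U\times U$ is Zariski dense in $\mathcal X\times\mathcal X$. So (4.13) defines regular functions $K$ and $\Theta$ on $\mathcal X\times\mathcal X$, and (4.14) and (4.15) hold there. Each $v_l(y)$ lies in the complex span of $\mathbb K_l$.

The spaces $\Delta_y=\operatorname{span}_{\mathbb C}\Theta(y,\cdot)$ have a generic dimension $k'$ with $p\le k'\le k$. Shrink $\mathcal X$ so that they have a real regular frame and so that, for some fixed real functionals $\phi_i$,
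$$\eta_1,\dots,\eta_p,\ \phi_1,\dots,\phi_{k'-p}$$
is a basis of the dual of every $\Delta_y$. These choices do not depend on $(L,t)$.

For an admissible pair, choose $t$ as in (4.7), and write
$$\ell|_{\Delta_y}=\sum_jc_j(y)\,\eta_j+\sum_i\gamma_i(y)\,\phi_i .$$
Put $\Omega=\ell(\Theta)$ and $\omega_i=\phi_i(\Theta)$, with $\gamma_i=\omega_i=0$ for $i>k'-p$. Then (i) follows from (4.14) and $\ell|_{\Delta_{y_0}}=0$.

Under the hypotheses of (ii), (4.15) gives $\sum_lv_l(y)^TZ\,\overline{v_l(y)}=0$. By (4.9), each $v_l(y)$ lies in the kernel of the form $Z$ restricted to the complex span of $\mathbb K_l$. Since $f=\sum_lv_l^TZv_l$, both $f$ and $df$ vanish at $y$.

For (iii), let $\ell_s$ be the functional belonging to $(L(s),t(s))$. The semialgebraic map $s\mapsto\ell_s$ takes values in a space of dimension at most $3k^2+k<d$. So $\ell_{y_0}=\ell_{y_1}$ for two distinct points of $U$. Take $L=L(y_0)$ and $t=t(y_0)$. Then $\ell$ vanishes on $\Delta_{y_1}$, so all $\gamma_i(y_1)=0$. Finally, $f(y_1)>0$ because the minimizer is unique. ∎

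## 5. Examples.

### 5.1. A QOP that needs $2p+2$ equalities.

We prove Theorem 3.2. Let $n=6p+3$ and $d=2np$. The variables are $u=(s,w)$, where $s=(\alpha_1,\beta_1,\dots,\alpha_p,\beta_p)\in\mathbb R^d$, $\alpha_j,\beta_j\in\mathbb R^n$, and $w\in\mathbb R^p$. Let
$$F=\{(s,w):\ w_j=\alpha_j^T\beta_j\ (j=1,\dots,p),\ \ \|s\|_\infty\le d^{-1/2}\}.$$
Conditions (A) and (B) hold, and $s$ identifies $V_{\mathbb C}$ with $\mathbb C^d$. The objective
$$q^*=\|s\|^2-\|w\|^2$$
is at least $\frac34\|s\|^2$ on $F$. So (C) holds for $q^*$ and all nearby objectives. Their matrices $L_0$ are close to the matrix of $q^*$.

**Affine subspaces of $V$.** For real skew-symmetric matrices $A_1,\dots,A_p$, put
$$\mathcal L=\{s:\ \beta_j=A_j\alpha_j\ (j=1,\dots,p)\}.$$
Each $\alpha_j^T\beta_j$ is affine on every translate $a+\mathcal L$. The part of $V$ over $a+\mathcal L$ is therefore a real affine space, of dimension $np$. Any two complex points of it satisfy
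$$x^TH_jx'=0\qquad(j=1,\dots,p).\tag{5.1}$$

Take $A_j=0$, and let $a^*$ have $\alpha_j=0$ and $\beta_j=2e_1$. On the directions of the corresponding affine space, the quadratic part of $q^*$ is $\sum_j(\|\alpha_j\|^2-4\alpha_{j1}^2)$. It is negative definite on one $p$-dimensional subspace and positive definite on another. This property persists for all matrices $L$ near that of $q^*$, all small $A_j$, and all $a$ near $a^*$. Let $\mathcal O$ be a neighborhood of $q^*$ so small that (C) holds on it and its matrices $L_0$ lie in this open range. We take $\mathcal N$ in this range as well.

We also need the following fact. *If $T\subset\mathbb C^d$ is a subspace of codimension at most $p$, there are arbitrarily small real $A_j$ with $T+\mathcal L_{\mathbb C}=\mathbb C^d$.*

To see this, restrict the annihilator of $T$ to the $j$th pair of variables. We get a space of functionals $\varphi^T\alpha_j+\psi^T\beta_j$ of dimension at most $p$. A nonzero such functional vanishes on $\{\beta_j=A_j\alpha_j\}$ only if $\varphi=A_j\psi$. This condition on the complex skew-symmetric matrix $A_j$ is impossible or has codimension $n-1$. The union over a projective space of dimension at most $p-1<n-1$ lies in a proper algebraic subset. Small real matrices $A_j$ outside these subsets have the required property.

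**The contradiction.** Suppose that a formulation with $2p+1$ equalities is exact on a subset of $\mathcal O$ of positive measure. Then it is exact near some $Q_0\in\mathcal O$. Lemma 3.4 applies with $k=2p$, since $d=12p^2+6p\ge3k^2+2k+1$.

Take the admissible pair in (iii). Let $\Sigma$ be an irreducible component through $y_1$ of
$$\{y\in\mathcal X:\ \gamma_2(y)=\dots=\gamma_p(y)=0\}.$$
It has codimension at most $p-1$, and $f$ does not vanish identically on it. Since $\gamma_1(y_1)=0$, the function $\gamma_1$ is either zero or nonconstant on $\Sigma$.

At a general point of $\Sigma$, the kernel of $d\gamma_1$ in the tangent space of $\Sigma$ is a subspace $T\subset\mathbb C^d$ of codimension at most $p$. Choose $\mathcal L$ for $T$ as above, and let $\varpi:\Sigma\to\mathbb C^d/\mathcal L_{\mathbb C}$ be the projection. Let $\Sigma^\circ$ be the set of smooth points of $\Sigma$ at which $f\ne0$ and $(\varpi,\gamma_1)$ is a submersion. If $\gamma_1=0$ on $\Sigma$, use $\varpi$ in place of $(\varpi,\gamma_1)$.

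The set $\Sigma^\circ$ is nonempty and Zariski open in $\Sigma$. Its image under $\varpi$ contains a nonempty Zariski open set, and hence the class of a real vector $a$ near $a^*$. Let $\Sigma'$ be a connected component of the smooth fiber of $\Sigma^\circ$ over this class.

We claim that
$$\Omega(y,\bar y)=0\qquad(y\in\Sigma').$$
Both $u(y)$ and $u(\bar y)$ lie over $a+\mathcal L_{\mathbb C}$, so (5.1) applies to them. If $\gamma_1=0$ on $\Sigma$, the claim follows from Lemma 3.4(i). Otherwise $d\gamma_1\ne0$ along $\Sigma'$, so $\gamma_1$ is nonreal on a dense subset of $\Sigma'$. There the claim follows from (3.1) with $y'=\bar y$, and it extends by continuity.

The image of $\Sigma'$ has codimension at most $p-1$ in the complex affine space over $a+\mathcal L$. Its projective closure therefore meets every projective subspace of dimension $p-1$ in the completion of that space. In particular, it meets one on which the Hermitian form $x^TL\bar x$ is negative definite, and one on which it is positive definite.

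The image is dense in its closure, so $x^TL\bar x$ takes both signs on $\Sigma'$. As $\Sigma'$ is connected, it vanishes at some $y\in\Sigma'$. Lemma 3.4(ii) now gives $f(y)=0$, contrary to $y\in\Sigma^\circ$. ∎

### 5.2. A sphere intersected with a polyhedron.

We prove Theorem 3.3. Let $\mathcal O$ be the open set of objectives whose minimizer on $F$ is unique, lies in the interior of $P$, is nondegenerate on the sphere $V$, and is not a global minimizer on $V$. Local nonglobal minimizers of this kind were studied by Martínez [12].

The set $\mathcal O$ is nonempty. Choose $\xi\in V\cap\operatorname{int}P$ and $\xi'\in V\setminus P$, and let $\mathcal R$ be the line through them. This line is transversal to $V$ and meets $F$ only at $\xi$. So $\operatorname{dist}(u,\mathcal R)^2$ is at least a positive multiple of $\|u-\xi\|^2$ on $F$. Since $\rho-\xi^Tu=\frac12\|u-\xi\|^2$ on $V$, the objective
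$$\operatorname{dist}(u,\mathcal R)^2-\lambda(\rho-\xi^Tu)^2$$
belongs to $\mathcal O$ for small $\lambda>0$.

Suppose that a formulation with three equalities is exact on a subset of $\mathcal O$ of positive measure, and hence near some $Q_0\in\mathcal O$. Apply Lemma 3.4 with $p=1$, $k=2$, $g_1=\|u\|^2-\rho$ and $d=m-1\ge17$. Take $\mathcal N$ so small that the form of every $L\in\mathcal N$ is negative somewhere on $V$.

We first show that, for every admissible pair,
$$\Omega(y,\bar y)=0\qquad\text{whenever }u(y)\text{ is real}.\tag{5.2}$$
If $\gamma_1$ is constant, it is zero, and (5.2) follows from Lemma 3.4(i). Otherwise, let $s\mapsto y(s)$ be the local inverse of $u$ through the given point, and put $\varphi(s)=\gamma_1(y(s))$. For real $s,s'\in V$ we have $x(s)^TH_1x(s')=-\frac12\|s-s'\|^2$. So (3.1) gives
$$\big(\overline{\varphi(s')}-\varphi(s)\big)\,\Omega\big(y(s),\overline{y(s')}\big)=O(\|s-s'\|^2).$$
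If $\varphi(s)$ is not real, take $s'=s$. If $\varphi(s)$ is real and $d\varphi(s)\ne0$, let $s'\to s$ in a direction on which $d\varphi(s)$ does not vanish. In both cases $\Omega(y(s),\overline{y(s)})=0$. The real points with $d\varphi\ne0$ are dense, so (5.2) follows.

Now take the admissible pair $(y_0,L)$ in (iii), and let $\xi=u(y_0)$. The function $x(u)^TLx(u)$ takes both signs on the connected set $V\setminus\{\xi\}$, so it has a zero there. The set $u(\mathcal X)$ contains a nonempty Zariski open subset of $V_{\mathbb C}$. We can therefore choose a real point $\eta=u(y)\ne\xi$ arbitrarily close to this zero.

Add a small multiple of $(\rho-\xi^Tu)^2$ to make the function vanish at $\eta$. If its differential on $V$ also vanishes at $\eta$, add a small multiple of $(\rho-\xi^Tu)\psi(u)$. Here $\psi$ is an affine function that vanishes at $\xi$ and $\eta$ and has nonzero differential on $V$ at $\eta$.

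Both corrections are products of affine functions vanishing at $\xi$. They therefore give a new admissible pair $(y_0,L')$. For this pair we have $f(y)=0$ and $df(y)\ne0$. Since $u(y)$ is real, $x^TL'\bar x=f(y)=0$. Then (5.2) and Lemma 3.4(ii) give $df(y)=0$, a contradiction. ∎

## 6. Concluding remarks.

The small number of equalities observed in [1] survives the addition of quadratic constraints, under Conditions (A) and (B) and for most objectives. Linear and binary constraints cost no equalities. In the worst case, $p\ge1$ simultaneously active quadratic constraints require exactly $2p+2$. The difficulty with the sphere in [1] is intrinsic: by Corollary 3.5, no lifting with one inhomogeneous equality is exact near an objective satisfying (C), and by Theorem 3.3 three equalities still fail almost everywhere on an open set of objectives when $m\ge18$.

Theorem 3.1 does not assert exactness for every objective. Its matrix order depends on $F$ and $\varepsilon$, and we have not bounded it, so the theorem does not by itself give an efficient method. How small the order can be with $2p+2$ equalities remains open. So does the least dimension in which the sphere problem needs four.
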